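# The Price of Choosing the Penalty Order in Tapered Wavelet Series.

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The tapered estimator of Antoniadis (1996) multiplies the empirical wavelet coefficients at level $j$ by $(1+\lambda2^{2\delta j})^{-1}$ and chooses both parameters from $m$ equispaced observations. We show that the optimal parameters cannot in general be estimated, although their risk can almost be attained. For continuously differentiable wavelets and i.i.d. errors with a density and finite variance, we construct a function such that every estimator of the optimal parameters is inconsistent at some fixed multiple of it. This gives a negative answer to the consistency question left open in that paper. For Gaussian errors of known variance $\sigma^2$ and a fixed coarsest level, the minimax excess risk relative to the best taper, over all signals, is $O(\sigma^2/m)$ if $0<\lambda<1$ and $\delta>1/4$. It is $(4+o(1))\sigma^2m^{-1}\log\log\log m$ if all $\lambda>0$ are allowed. For penalties given by powers of an arbitrary positive definite matrix, the worst case is $(4+o(1))\sigma^2m^{-1}\log\log m$, attained by the periodic Gaussian kernel.

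*Keywords and phrases:* Nonparametric regression, wavelets, Tikhonov regularization, penalty order, oracle inequalities, minimax regret.

## 1. Introduction and summary.

Suppose that $Y_i=g(i/m)+\epsilon_i$, $0\le i<m=2^n$, with i.i.d. errors of mean zero and variance $\sigma^2$. Antoniadis (1996) estimates $g$ by regularization in a coiflet basis. The solution multiplies the empirical coefficients at each level $j\ge j_0$ by

$$h_j=\frac1{1+\lambda2^{2\delta j}}.\tag{1.1}$$

Let $\Lambda_n(\delta,\lambda)$ be the expected sum of squared errors of the tapered coefficients. He minimizes an unbiased estimate of $\Lambda_n$ over both parameters, and his Theorem 3.2 states that this estimate is accurate to order $m^{-1/2}(\log m)^{3/2}$, uniformly over $0<\lambda<1$ and $\delta>1/4$. He leaves open whether the selected pair is consistent for the minimizer of $\Lambda_n$, and treats only fixed $\delta$.

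We ask how far such results can go for any procedure. Theorem 3.1 shows that no estimator of the minimizer is consistent, even when $g$ is known up to a scalar factor. Along a subsequence of sample sizes, the error in $\delta$ exceeds a large constant with probability at least $1/3$. Likewise, $\lambda$ is missed by a factor $\sqrt m$.

The minimum of $\Lambda_n$ is a much easier target. Call the *regret* of a family of tapers the smallest worst-case amount by which the risk of an estimator exceeds that of the best member. For Gaussian errors with known variance and fixed $j_0$, Theorem 5.1 gives the following values.

| Range of the parameters | Regret, in units of $\sigma^2/m$ |
|---|---|
| $0<\lambda<1$, $\delta>1/4$ | $O(1)$ |
| $\lambda>0$, $\delta>\delta_0$, with $\delta_0>1/4$ fixed | $O(1)$ |
| $\lambda>0$, $\delta>1/4$ | $(4+o(1))\log\log\log m$ |

The theorem also describes the transition as $\delta_0\downarrow1/4$. Theorem 5.2 determines the worst case over all penalty spectra.

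Two-parameter tapers go back to Wahba (1981). The choice of an order is also studied by Hall and Marron (1988) and Serra and Krivobokova (2017), and Lin and Brown (2004) tune a two-parameter Gaussian kernel. For fixed $\delta$, the tapers are ordered smoothers in the sense of Kneip (1994).

The closest result to our upper bounds is due to Bellec and Yang (2020). In the units above, they obtain regret $O(1)$ for one ordered family and $O(1+\log q)$ for a union of $q$ such families. This does not cover a continuum of orders. The inequality of Dalalyan and Salmon (2012) does apply to a continuum, but its remainder is the divergence from a fixed prior to a distribution concentrated near the oracle. Level-wise James–Stein shrinkage gives $O(\log m)$ (Donoho and Johnstone (1995)). For finite collections of affine estimators see Bellec (2018) and Peng (2026), and for localized bounds with deterministic candidates see Mourtada, Vaškevičius and Zhivotovskiy (2023).

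Section 2 fixes the notation and Section 3 gives the counterexample. Section 4 proves a general upper bound on the regret. Section 5 supplies the lower bound and applies both bounds to examples.

## 2. Tapers in sequence form.

We use an orthonormal basis of $L^2[0,1]$ built from compactly supported $C^r$ wavelets, where $r\ge1$ is an integer. The basis may be periodized or adapted to the interval as in Cohen, Daubechies and Vial (1993). The coarsest level $j_0$ is fixed.

Let $X$ consist of the coefficients at levels $j_0\le j<n$ of $\sigma^{-1}\sum_kY_k\phi_{n,k}$. Then

$$X=\theta+\xi\in\mathbb R^p,\qquad \mathbb E\xi=0,\qquad \operatorname{Cov}\xi=I,$$

with $p=m-2^{j_0}$. Put $\theta^\circ_{j,k}=\sqrt m\,\langle g,\psi_{j,k}\rangle/\sigma$. For Lipschitz $g$, the difference $g(k/m)-\sqrt m\,\langle g,\phi_{n,k}\rangle$ is $O(1/m)$ in the interior and $O(1)$ at boundedly many edge indices. Hence

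$$\|\theta-\theta^\circ\|=O(1).\tag{2.1}$$

Operations on vectors are coordinatewise. A *smoother* is a vector $u\in[0,1]^p$, standing for the estimator $hX$ with $h=1-u$. Its risk is

$$R(u,\theta)=\|u\theta\|^2+\|h\|^2.$$

For (1.1) we have $\Lambda_n=\sigma^2R/m$. The regret of a family $\mathcal U$ of smoothers is

$$\mathcal R(\mathcal U)=\inf_{\hat\theta}\sup_{\theta\in\mathbb R^p}\Big\{\mathbb E\|\hat\theta-\theta\|^2-\inf_{u\in\mathcal U}R(u,\theta)\Big\},\qquad \xi\sim N(0,I).$$

Given real numbers $t_1,\dots,t_p$, a *taper* is a smoother of the form

$$u_i=F(z_i),\qquad z_i=a+bt_i,\qquad F(z)=(1+e^{-z})^{-1},\tag{2.2}$$

with $a\in\mathbb R$ and $b>0$. We identify it with $(a,b)$ and call the $z_i$ its *logits*. It is the Tikhonov smoother with penalty matrix $e^aK^b$, where $K$ has eigenvalues $e^{t_i}$. In (1.1), $t_i=j$ on the $2^j$ coordinates of level $j$, $a=\log\lambda$ and $b=2\delta\log2$.

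The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, and $\asymp$ denotes equality up to such constants.

## 3. Estimating the optimal parameters.

Our example has coefficients that are constant over pairs of consecutive levels. For $V=2^q$, let

$$g_0=\sigma\sum_{j\ge j_0}V^{-\lfloor j/2\rfloor/2}\sum_{k=0}^{2^j-1}\psi_{j,k}.$$

The series converges in $C^r$ when $q>4r+2$.

We first study a rescaled risk. Write the weights of a taper as $h_k/u_k=A\rho^k$, with $A>0$ and $\rho=2^{-2\delta}<2^{-1/2}$. For $v\in[1/2,1]$, put

$$\Phi=\sum_k2^k(h_k^2+v_ku_k^2),\qquad v_k=vV^{-\lfloor k/2\rfloor},\tag{3.1}$$

where $k$ runs over a finite interval of integers containing $-1,0,1$. Define the compact sets

$$K_1=\{0.3\le h_0\le0.6,\ C_1^{-1}\le V\rho\le C_1\},$$

$$K_2=\{0.3\le h_1\le0.6,\ C_1^{-1}\le V^{1/3}\rho\le C_1\}.$$

**Lemma 3.1.** *There are absolute constants $C_1,V_0$ such that, for $V\ge V_0$, every taper with $\Phi\le\inf\Phi+V^{-2}$ lies in $K_1\cup K_2$. It lies in $K_1$ if $v=1/2$, and in $K_2$ if $v=1$.*

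**Proof.** Here $o(1)$ refers to $V\to\infty$ and is uniform in $v$ and in the range of summation. Put $w=v/(1+v)\in[1/3,1/2]$ and $B=3w+\sum_{k<0}2^k+\sum_{k\ge2}2^kv_k$. Then

$$\begin{aligned}\Phi-B={}&(1+v)\{(h_0-w)^2+2(h_1-w)^2\}\\&+\sum_{k<0}2^k\{(1+v_k)u_k^2-2u_k\}+\sum_{k\ge2}2^k\{(1+v_k)h_k^2-2v_kh_k\}.\end{aligned}\tag{3.2}$$

Letting $\rho\to0$ with $h_0=w$, or with $h_1=w$, gives

$$\inf\Phi-B\le\min(\Psi_1,\Psi_2),\qquad \Psi_1=\frac{2v^2}{1+v},\quad \Psi_2=\frac1{1+v}.$$

Thus $\Phi$ is bounded for a taper as in the statement. It follows that $u_{-1}=O(V^{-1/2})$, and both sums in (3.2) are at least $-o(1)$. Since the logits satisfy $z_{-1}=2z_0-z_1$, either $h_1=o(1)$ or $u_0=o(1)$. By (3.2), there are two cases:

1. $h_1=o(1)$, $h_0=w+o(1)$ and $\Psi_1\le\Psi_2+o(1)$;
2. $u_0=o(1)$, $h_1=w+o(1)$ and $\Psi_2\le\Psi_1+o(1)$.

Case 2 is impossible at $v=1/2$, and case 1 at $v=1$. In both cases $\rho=o(1)$.

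Now hold $h_0$ fixed in case 1, or $h_1$ in case 2, and vary $\rho$ below a small absolute constant. We have

$$\Phi(\rho)-\Phi(0+)=-G(\rho)+\sum_{k<0}2^kv_ku_k^2,\qquad G(\rho)\asymp\rho.$$

Indeed, levels $\pm1$ in case 1, and level $0$ in case 2, contribute positive terms of exact order $\rho$ to $G$. The other levels contribute $O(\rho^2+\rho/V)$.

Let $d=2$ in case 1 and $d=4$ in case 2. The last sum is at least $cV\rho^d$, by its term $k=-1$, and is at most $CV\rho^d$ when $V\rho^4\le1$. Write $\rho=\tau V^{-1/(d-1)}$. The quantity $V^{1/(d-1)}\{\Phi(\rho)-\Phi(0+)\}$ is then at least $-C\tau+c\tau^d$. For a suitably small absolute value of $\tau$ it is at most some $-c'<0$. Our nearly optimal taper therefore satisfies $-C\tau+c\tau^d\le-c'/2$, which bounds $\tau$ away from zero and infinity. ∎

Let $\mathcal M_n$ be the set of minimizers $(\lambda^*,\delta^*)$ of $\Lambda_n$ over $\delta>1/4$ and either $\lambda>0$ or $0<\lambda<1$.

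**Theorem 3.1.** *Suppose that the errors have a density, and let $q$ be a sufficiently large irrational number. For every sequence of estimators $(\hat\lambda_n,\hat\delta_n)$ there is a residual, hence dense, set of $\kappa>0$ with the following property. When $g=\kappa g_0$, each of the following statements holds for infinitely many $n$.*

*(a) $\mathcal M_n\ne\emptyset$, and with probability at least $1/3$ we have $|\hat\delta_n-\delta^*|>q/7$ for every $(\lambda^*,\delta^*)\in\mathcal M_n$.*

*(b) $\mathcal M_n\ne\emptyset$, and with probability at least $1/3$ we have $\hat\lambda_n/\lambda^*\notin[m^{-1/2},m^{1/2}]$ for every $(\lambda^*,\delta^*)\in\mathcal M_n$.*

**Proof of Theorem 3.1.** Fix $\kappa_0>0$. Consider integer pairs $(n,i)$ with $i\to\infty$ and $\kappa_0^22^{n-qi}\in[1/4,2]$, and amplitudes $\kappa$ for which

$$v=\kappa^22^{n-qi}\in[1/2,1].$$

If the levels are numbered $j=2i+k$, then $2^{-2i}R(u,\theta^\circ)$ is the function $\Phi$ of (3.1). By (2.1), the true rescaled risk $\tilde\Phi=2^{-2i}R(u,\theta)$ satisfies $|\tilde\Phi^{1/2}-\Phi^{1/2}|=O(2^{-i})$, uniformly over tapers. For large $i$, Lemma 3.1 therefore confines all tapers within $V^{-2}/2$ of $\inf\tilde\Phi$ to $K_1\cup K_2$. In particular, minimizers exist.

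We have $\delta=q/2+O(1)$ on $K_1$ and $\delta=q/6+O(1)$ on $K_2$, with absolute constants. On both sets,

$$\log\lambda/\log m=-4\delta/q+o(1).\tag{3.3}$$

Thus $\lambda<1$ there, and the two definitions of $\mathcal M_n$ agree.

For each taper, $\tilde\Phi$ is affine in $v$. On $K_1\cup K_2$ its slope is $u_0^2+2u_1^2+O(V^{-1/3})+o(1)$. This is at least $1.9$ on $K_1$ and at most $1.1$ on $K_2$. Hence the continuous function

$$\varphi_{n,i}(v)=\min_{K_1}\tilde\Phi-\min_{K_2}\tilde\Phi$$

increases at rate at least $0.8$. By Lemma 3.1 it has a unique zero in $(1/2,1)$. All minimizers lie in $K_1$ to the left of this zero, and in $K_2$ to the right.

The series (3.1), extended to all integers $k$, converges uniformly on $K_1\cup K_2$, since $V\rho^4\le1$ there. So $\varphi_{n,i}$ converges uniformly to a strictly increasing function, and its zero tends to some $v^*\in[1/2,1]$. As $q$ is irrational, we can choose the pairs so that $\kappa_0^22^{n-qi}\to v^*$. The amplitudes $\kappa_n$ corresponding to the zeros then tend to $\kappa_0$.

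For $s=1,2$, let $A_s$ be the event that $\hat\delta_n$ is within $q/7$ of the order of some member of $K_s$. These events are disjoint for large $q$, so one of them has probability at most $1/2$ at $\kappa_n$. The law of the data is continuous in $\kappa$ in total variation, because the errors have a density. That event therefore has probability below $2/3$ near $\kappa_n$, and (a) holds on an open interval with endpoint $\kappa_n$.

By (3.3), the values of $\log\lambda/\log m$ on $K_1$ and $K_2$ are separated by $4/3-O(1/q)-o(1)>1$. The same argument thus applies to (b).

Since $\kappa_0$ was arbitrary, for every $n_0$ the set of amplitudes at which (a) holds for some $n\ge n_0$ contains a dense open set. The same is true of (b), and Baire's theorem completes the proof. ∎

## 4. Attaining the optimal risk.

From now on the noise is Gaussian. Call an estimator *regular* if $\hat\theta_i(y)=\chi_i(y)y_i$, where $\chi_i$ is smooth with values in $[0,1]$ and $\partial\hat\theta_i/\partial y_i$ has polynomial growth. By the identity of Stein (1981), its risk is $\mathbb ES(X)$, where

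$$S(y)=\|\hat\theta(y)-y\|^2+2\operatorname{div}\hat\theta(y)-p.$$

For a smoother $u$, this expression is $\hat R(u)=\sum_i(1-2u_i+u_i^2y_i^2)$.

We need an auxiliary mixing inequality. Bounds of this kind originate with George (1986) and Leung and Barron (2006). The version of Dalalyan and Salmon (2012) for commuting smoothers has constant 8, whereas we need 4. The telescoping in the proof is the usual one from sequential prediction (Vovk (1990)).

**Lemma 4.1.** *For any probability $\pi$ on a finite family of smoothers, there is a regular estimator with $S\le\hat R(u)+4\log(1/\pi(u))$ for every member $u$ and every $y$.*

**Proof.** Put $f(x,s)=x/2-x^2s$ for $s\ge0$. Given a random variable $U\in[0,1]$, define $\alpha=\alpha(s)\in[0,1]$ by

$$\mathbb E\int_\alpha^Ue^{f(x,s)}\,dx=0.$$

Then $\alpha$ is smooth, and $e^{f(\alpha,s)}\alpha'=-\mathbb E\int_\alpha^Ux^2e^f\,dx$. For any nonincreasing function $k$ on $[0,1]$,

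$$\mathbb E\int_\alpha^Uk(x)e^f\,dx=\mathbb E\int_\alpha^U\{k(x)-k(\alpha)\}e^f\,dx\le0.$$

The choice $k(x)=-x^2$ gives $\alpha'\le0$. The choice $k(x)=1/2-2xs+x^2s$ gives $\mathbb Ee^{f(U,s)}\le e^{f(\alpha,s)}(1+s\alpha')$. Hence $-1<s\alpha'\le0$ and

$$\log\mathbb Ee^{f(U,s)}\le f(\alpha,s)+s\alpha'.\tag{4.1}$$

Put $s_i=y_i^2/4$. Let $\alpha_i$ be the function obtained when $U=u_i$ and $u$ has law proportional to $\pi(u)\exp\sum_{l<i}f(u_l,s_l)$. The estimator $\hat\theta_i=(1-\alpha_i(s_i))y_i$ is regular, since $0\le\partial\hat\theta_i/\partial y_i\le3$. By (4.1) and telescoping,

$$S=\sum_i\big[1-4\{f(\alpha_i,s_i)+s_i\alpha_i'\}\big]\le-4\log\sum_u\pi(u)e^{-\hat R(u)/4}.$$

Keeping a single term of the last sum gives the result. ∎

We next replace the size of the family by a local count in the metric $D(u,v)=\|\sqrt u-\sqrt v\|$, while nearly preserving the constant 4. The use of local priors follows Catoni (2004). Paying for fluctuations with the curvature of the risk is the principle of $Q$-aggregation (Dai, Rigollet and Zhang (2012)).

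**Lemma 4.2.** *Let $\mathcal N$ be a finite family of smoothers, let $\beta\ge16$, and put*

$$Z=\max_{v\in\mathcal N}\sum_{u\in\mathcal N}e^{-2D(u,v)^2/\beta^2}.$$

*There is a regular estimator with $S\le\min_{u\in\mathcal N}\hat R(u)+(4+64/\beta)\log Z$ for every $y$.*

**Proof.** Let $\varepsilon=64/\beta^2\le1/4$. For $u,v\in\mathcal N$, put

$$\bar u=\varepsilon v+(1-\varepsilon)u,\qquad \tilde u=\{\varepsilon v^2+(1-\varepsilon)u^2\}^{1/2},\qquad u^{(v)}=(\bar u+\tilde u)/2.$$

The number $\varepsilon\hat R(v)+(1-\varepsilon)\hat R(u)$ exceeds $\hat R(\bar u)$ by $\varepsilon(1-\varepsilon)\|(u-v)y\|^2$. It exceeds $\hat R(\tilde u)$ by

$$2\sum_i(\tilde u_i-\bar u_i)=2\varepsilon(1-\varepsilon)\sum_i\frac{(u_i-v_i)^2}{\tilde u_i+\bar u_i}\ge\varepsilon(1-\varepsilon)D(u,v)^2,$$

where $0/0=0$. By convexity it exceeds $\hat R(u^{(v)})$ by at least $\frac\varepsilon4\{\|(u-v)y\|^2+D(u,v)^2\}$.

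For each $v$, apply Lemma 4.1 to the smoothers $u^{(v)}$, with prior proportional to $e^{-2D(u,v)^2/\beta^2}$. The resulting estimator $\hat\theta_v$ satisfies, for every $u$,

$$S_v\le\hat R(u)+\varepsilon\{\hat R(v)-\hat R(u)\}-\tfrac\varepsilon4\|(u-v)y\|^2-\tfrac\varepsilon8D(u,v)^2+4\log Z.\tag{4.2}$$

Let $\hat\theta=\sum_vw_v\hat\theta_v$, with probability weights $w_v\propto e^{-\hat R(v)/\beta}$. This estimator is regular, and differentiation gives

$$S=\sum_vw_v\big\{S_v-\|\hat\theta_v-\hat\theta\|^2+2\langle\nabla\log w_v,\hat\theta_v-\hat\theta\rangle\big\}.$$

Fix $u$. Since $\sum_vw_v(\hat\theta_v-\hat\theta)=0$, we may replace $\nabla\log w_v$ by $\nabla\log(w_v/w_u)=2(u^2-v^2)y/\beta$. The squared norm of this vector is at most $\frac\varepsilon4\|(u-v)y\|^2$. Complete the square, and use (4.2) together with $\hat R(v)-\hat R(u)\le\beta\log(1/w_v)$. This yields

$$S\le\hat R(u)+4\log Z+\varepsilon\beta\sum_vw_v\log\frac{e^{-D(u,v)^2/(8\beta)}}{w_v}.$$

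By Jensen's inequality the last sum is at most $\log Z$, because $1/(8\beta)\ge2/\beta^2$. ∎

An ordinary net is not enough to pass to a continuum of tapers, since $\theta$ is unbounded and nearby tapers can have very different biases. We shall round tapers in a way that does not increase the squared bias on average.

Put $\gamma=\sqrt F$ and $\eta(z)=\min(e^{z/2},e^{-z})$. Then $\gamma'=\frac12\sqrt F(1-F)$ lies between $\eta/6$ and $\eta/2$, and $\eta/2\le|\eta'|\le\eta$ away from zero. Consequently,

$$|\gamma(z)-\gamma(z')|\ge c\min(1,|z-z'|)\max_{[z,z']}\eta,\qquad |\eta(z)-\eta(z')|\le6|\gamma(z)-\gamma(z')|.\tag{4.3}$$

When $z$ and $z'$ have the same sign, also $|\gamma(z)-\gamma(z')|\le|\eta(z)-\eta(z')|$.

For a finite set of tapers, let $z_i^-$ and $z_i^+$ be the extreme values of the $i$th logit, and put $e_i=\gamma(z_i^+)-\gamma(z_i^-)$. We call $\|e\|$ the *width* of the set. It bounds the $D$-diameter.

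**Lemma 4.3.** *For a finite set $P$ of tapers there are three smoothers, each within $D$-distance $C\|e\|$ of every member of $P$, such that for every $\theta$ one of them has risk at most $\min_{u\in P}R(u,\theta)+C\|e\|^2$.*

**Proof.** Put $\omega_i=z_i^+-z_i^-$. In the $(a,b)$ plane, take a triangle of largest area with vertices in $P$. Its image under the homothety of ratio $-2$ about its centroid contains $P$. If $P$ is collinear, use its convex hull as a degenerate triangle instead. On the resulting triangle, the $i$th logit ranges over an interval of length at most $2\omega_i$.

To a vertex with logits $Z_i$, assign the smoother

$$\tilde u_i=\begin{cases}F(Z_i-\omega_i^2),&\omega_i\le1/2,\\F(z_i^-),&\omega_i>1/2.\end{cases}$$

By (4.3), $|\sqrt{\tilde u_i}-\sqrt{u_i}|\le Ce_i$ for $u\in P$.

Given $u\in P$, choose a vertex at random according to the barycentric coordinates of $u$, so that $\mathbb EZ_i=z_i$. We drop the index $i$. If $\omega\le1/2$, Hoeffding's lemma gives $\mathbb Ee^{s(Z-z)}\le e^{s^2\omega^2/2}$. The functions $\log F$ and $\log(1-F)$ are concave, with derivatives $h$ and $-u$ at $z$. Therefore

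$$\mathbb E\tilde u^2\le u^2e^{2h^2\omega^2-2h\omega^2}\le u^2,\qquad \mathbb E\tilde h^2\le h^2e^{4u\omega^2}\le h^2+32\gamma'(z)^2\omega^2.$$

If $\omega>1/2$, then $\tilde u\le u$ and $\tilde h^2-h^2=8\int_{z^-}^z\gamma'^2$. In both cases (4.3) gives $\mathbb E\tilde h_i^2\le h_i^2+Ce_i^2$. Summing over the coordinates yields $\mathbb ER(\tilde u,\theta)\le R(u,\theta)+C\|e\|^2$. ∎

It remains to count sets of bounded width. A *block* $W$ is a nonempty set consisting of all indices whose $t_i$ lie in some interval. Put

$$\zeta_W^+(b)=\sum_{i\in W}e^{-2b(t_i-\min_Wt)},\qquad \zeta_W^-(b)=\sum_{i\in W}e^{-b(\max_Wt-t_i)}.$$

For a set $E$ of tapers, let $\Omega(E)$ be the supremum of $\log\{\zeta_W^\pm(b)/\zeta_W^\pm(b')\}$ over blocks $W$ and pairs $(a,b),(a',b')\in E$. For the plus sign, both tapers are required to have nonnegative logits on $W$. For the minus sign, both must have negative logits on $W$.

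**Lemma 4.4.** *There is an absolute constant $C_0$ such that, for $r\ge1$, every finite set $E$ of tapers of $D$-diameter at most $r$ can be partitioned into at most $C(1+\Omega(E))r^{10}$ sets of width at most $C_0$.*

**Proof.** Fix a member with logits $z^0$, and put $\nu_i=\eta(z_i^0)^2$. For any member, (4.3) shows that $\Delta=z-z^0$ satisfies

$$\sum_i\nu_i\min(1,\Delta_i^2)\le H:=Cr^2.$$

Let $I$ be the set of indices $i$ for which both $\sum_{t_l\le t_i}\nu_l$ and $\sum_{t_l\ge t_i}\nu_l$ exceed $H$.

*The coordinates in $I$.* The vector $\Delta$ is a monotone function of $t$. If $|\Delta_i|>1$, the same inequality thus holds on one entire side of $t_i$, which is impossible for $i\in I$. Hence $|\Delta_i|\le1$ on $I$, and $\sum_I\nu_i\Delta_i^2\le H$.

The restrictions of $\Delta$ to $I$ lie in a space of dimension at most two. Take a $\nu$-orthonormal basis, and group the tapers by the integer parts of their coefficients. This produces $O(r^2)$ groups. Each has bounded width on $I$, since $\gamma'\le C\sqrt{\nu_i}$ within distance one of $z_i^0$.

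*The signs outside $I$.* The complement of $I$ consists of at most two blocks and has $\nu$-mass at most $2H$. By (4.3), every member satisfies

$$\sum_{i\notin I}\eta(z_i)^2\le Cr^2.\tag{4.4}$$

Since $|\gamma(z)-\mathbf 1_{\{z\ge0\}}|\le\eta(z)$, the sign patterns of two members differ at no more than $Cr^2$ indices outside $I$. These patterns are nested, so there are $O(r^2)$ of them.

Fix a pattern. It divides the complement of $I$ into at most four blocks of constant sign. On such a block $W$ we can write $\eta(z_i)=Af_i(b)$, where $A=\max_W\eta(z_i)$. Each $f_i$ is positive and nonincreasing, and $\|f(b)\|^2=\zeta_W(b)$ with the corresponding sign.

*The slopes and amplitudes.* Group the tapers by the integer part of $r^2\sum_W\log\zeta_W(b)$. There are at most $4r^2\Omega(E)+2$ groups. Let $b_-$ and $b_+$ be the extreme slopes in one group. All the summands are nonincreasing, so each $\log\zeta_W$ varies by at most $r^{-2}$ on it. Thus

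$$\|f(b_-)-f(b_+)\|^2\le\zeta_W(b_-)-\zeta_W(b_+)\le r^{-2}\|f(b_-)\|^2.$$

Moreover, $A\|f(b_-)\|\le Cr$ by (4.4). Subdivide by the integer parts of $A\|f(b_-)\|$ for the four blocks, which gives $O(r^4)$ pieces. If $A_-$ and $A_+$ are the extreme amplitudes in a piece, its width on $W$ is at most

$$(A_+-A_-)\|f(b_-)\|+A_-\|f(b_-)-f(b_+)\|\le C.$$

The common refinement of these partitions has the stated properties. ∎

**Theorem 4.1.** *Let $\mathcal U$ be a family of tapers (2.2), and let $N\ge3$. Suppose that $1+\Omega(E)\le Nr$ for every $r\ge1$ and every $E\subset\mathcal U$ of $D$-diameter at most $r$. Then*

$$\mathcal R(\mathcal U)\le4\log N+C\log(2\log N).$$

**Proof of Theorem 4.1.** First let $\mathcal U$ be finite. Partition it into the least possible number of cells of width at most $C_0$. Form $\mathcal N$ from the three smoothers that Lemma 4.3 assigns to each cell.

For $v\in\mathcal N$ and $r\ge1$, consider the cells that contribute a smoother within distance $r$ of $v$. Their union has diameter at most $Cr$. There are at most $CNr^{11}$ such cells, since otherwise Lemma 4.4 would give a smaller partition. Hence $Z\le CN\beta^{11}$. Lemma 4.2 with $\beta=16\log N$, together with Lemma 4.3, gives the bound.

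In general, take increasing finite subfamilies with dense union. The multipliers $\chi_i$ of the corresponding estimators lie in $[0,1]$, so a subsequence converges weak-$*$ in $L^\infty$. Along it, the estimators converge weakly in $L^2(P_\theta)$ for every $\theta$. The risk is weakly lower semicontinuous, so the limit satisfies the bound against all of $\mathcal U$. ∎

## 5. Lower bounds and examples.

Tapers of different orders can detect weak signals on almost disjoint sets of coordinates. We hide a signal in one such set, just below the strength at which the set could be identified. This adapts the familiar sparse-prior argument for normal means to variances.

**Lemma 5.1.** *Let $\ell$ be sufficiently large and put $T=4\ell-12\ell^{3/4}$. Suppose that $\inf_{u\in\mathcal U}R(u,0)=0$. Suppose also that there are $M\ge e^\ell/\ell$ members of $\mathcal U$, with odds $x^k=h^k/u^k$, and disjoint index sets $W_k$, such that*

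$$\sum_{i\in W_k}(x_i^k)^2=T,\qquad \sum_{i\notin W_k}(x_i^k)^2\le C_2,\qquad \max_{i\in W_k}x_i^k\le C_2\ell^{-1/2}.$$

*Then $\mathcal R(\mathcal U)\ge4\ell-C\ell^{3/4}$, where $C$ depends only on $C_2$.*

**Proof.** Give $\theta=0$ prior probability $1/\ell$. Otherwise choose $k$ uniformly, draw independent $\theta_i\sim N(0,x_i^k)$ on $W_k$, and set the other coordinates to zero. Write $\mathbb E_k$ for expectation given $k$. Direct calculation gives

$$\mathbb E_k\{\|\theta\|^2-R(u^k,\theta)\}=\sum_{i\in W_k}\frac{(x_i^k)^2}{1+x_i^k}-\sum_{i\notin W_k}(h_i^k)^2\ge T-C\sqrt\ell.$$

The expected oracle risk is therefore at most $\mathbb E\|\theta\|^2-T+C\sqrt\ell$.

Let $p_k$ be the posterior probability of $k$. The Bayes estimator $\hat\theta_B$ equals $p_kh^kX$ on $W_k$ and vanishes outside these sets. Its Bayes risk is $\mathbb E\|\theta\|^2-\mathbb E\|\hat\theta_B\|^2$.

Let $L_k$ be the likelihood ratio of $X$ under component $k$ against $\theta=0$. Then $p_k\le\ell^2e^{-\ell}L_k$. Given $k$, the variable $\log L_k$ has variance $T/2$ and mean

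$$\tfrac12\sum_{i\in W_k}\{x_i^k-\log(1+x_i^k)\}\le T/4=\ell-3\ell^{3/4}.$$

Chebyshev's inequality gives $\mathbb E_kp_k\le2\ell^{-1/2}+\ell^2e^{-2\ell^{3/4}}\le3\ell^{-1/2}$.

Put $G_k=\sum_{W_k}(h_i^kX_i)^2$. Given $k$, this is the squared norm of a centered Gaussian vector, with mean at most $T$. Thus $\mathbb E_kG_k^2\le3T^2$. By Bayes' formula and the Cauchy–Schwarz inequality,

$$\mathbb E\|\hat\theta_B\|^2=\sum_k\mathbb E(p_k^2G_k)\le\frac1M\sum_k\mathbb E_k(p_kG_k)\le3T\ell^{-1/4}.$$

The regret is at least the Bayes risk minus the expected oracle risk, which proves the lemma. ∎

We can now treat the wavelet tapers.

**Theorem 5.1.** *Consider the tapers (1.1) with Gaussian errors of known variance. The constants below depend only on $j_0$.*

*(i) For $\delta_0\ge1/4$, possibly depending on $n$, let $\mathcal U=\{\lambda>0,\ \delta>\delta_0\}$. With $1/0=\infty$, put*

$$\Gamma=\min\{n,(\delta_0-1/4)^{-1}\},\qquad \ell=\log\log(16+\Gamma).$$

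*Then*

$$4\ell-C\ell^{3/4}\le\mathcal R(\mathcal U)\le4\ell+C\log(2\ell).\tag{5.1}$$

*In particular, $\mathcal R(\mathcal U)\sim4\log\log\log m$ when $\delta_0=1/4$.*

*(ii) For $\mathcal U=\{0<\lambda<1,\ \delta>1/4\}$, we have $\mathcal R(\mathcal U)\le C$.*

**Proof of Theorem 5.1.** Put $L(\delta)=1+(\delta-1/4)^{-1}$. For a block consisting of the $K$ levels $j_1,\dots,j_2$,

$$2^{j_2}\le\zeta_W^-\le2^{j_2+1},\qquad \zeta_W^+=2^{j_1}\sum_{k=0}^{K-1}2^{(1-4\delta)k}\asymp2^{j_1}\min\{K,L(\delta)\}.\tag{5.2}$$

In (i) it follows that $1+\Omega(\mathcal U)\le Ce^\ell$. Theorem 4.1 gives the upper bound.

For the lower bound, letting $\lambda\to\infty$ shows that $\inf_uR(u,0)=0$. Hence $\mathcal R\ge0$, and we may assume that $\ell$ is large. Put $Q=\lceil\ell\rceil$, and let $M$ be the largest integer with $Q^{2M+1}\le\Gamma-j_0$. Then $M\ge ce^\ell/\log\ell\ge e^\ell/\ell$. For $1\le k\le M$, take

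$$\delta_k=\frac14+\frac1{4Q^{2k}\log2}>\delta_0,$$

and let $W_k$ consist of the levels $j_0+i$ with $Q^{2k-1}\le i<Q^{2k+1}$.

The sum of squared odds at level $j_0+i$ is proportional to $\exp(-i/Q^{2k})$. The levels in $W_k$ carry a fraction $e^{-1/Q}-e^{-Q}\ge1-2/Q$ of this geometric series. Choose $\lambda$ so that their total is $T$. The total outside $W_k$ is then $O(T/Q)=O(1)$, and each squared odds in $W_k$ is at most $T2^{-Q}$. Lemma 5.1 completes the proof of (i).

For (ii), consider a taper whose first nonnegative logit occurs at a level $J<n$. The levels below $J$ contribute an amount of order $2^J-2^{j_0}$ to $\|h\|^2$. The others contribute an amount of order $2^Je^{-2z_J}\min\{n-J,L(\delta)\}$. If $\delta\le1$, then $z_J$ is bounded, because $z_J<b$ when $J>j_0$, and $z_{j_0}<bj_0$ when $\lambda<1$. If $\delta>1$, then $L(\delta)\asymp1$. In either case,

$$1+\|h\|^2\asymp2^J\min\{n-J,L(\delta)\}.\tag{5.3}$$

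Take two such tapers at distance at most $r$, where $r\ge1$. Since $\|h-h'\|\le2r$, the left sides of (5.3) differ by a factor of at most $Cr^2$. So do $2^J$ and $2^{J'}$. Indeed, if $J\ge J'+2$, then at level $J-1$ one logit is negative and the other exceeds $\frac12\log2$, which forces $2^J\le Cr^2$.

The minima in (5.3) therefore differ by a factor of at most $Cr^4$. A block on which both tapers have nonnegative logits has $K\le n-\max(J,J')$. By (5.2), $\Omega(E)\le C+4\log r$ for every set $E$ of diameter at most $r$. Theorem 4.1 now applies with bounded $N$. ∎

Other spectra can make the order more expensive to choose. The next result gives the worst case.

**Theorem 5.2.** *In the Gaussian model, let $\mathcal U$ be the family of all tapers (2.2), and put $\ell=\log\log(16+p)$. The upper bound in (5.1) holds for every choice of $t_1,\dots,t_p$. The lower bound holds for $t_i=\lfloor i/2\rfloor^2$, the periodic Gaussian kernel of Lin and Brown (2004). The constants are absolute.*

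**Proof of Theorem 5.2.** We always have $1\le\zeta_W^\pm\le p$. Thus $\Omega\le\log p$, and Theorem 4.1 gives the upper bound.

For the lower bound we may again assume that $\ell$ is large. Put $Q=\lceil\ell\rceil$, and let $M$ be the largest integer with $Q^{2M+1}\le p$. For $1\le k\le M$, put $L=Q^{2k}$, $b=L^{-2}$ and $W_k=\{i:L/Q\le i<LQ\}$. The odds are $A\exp(-\lfloor i/2\rfloor^2/L^2)$, with $A=e^{-a}$. Their squares sum to an amount of order $A^2L$ on $W_k$, and to $O(A^2L/Q)$ elsewhere. Normalizing the first sum to $T$ gives $A^2\le CT/L\le C/\ell$, so Lemma 5.1 applies. ∎

As a last example, take the spline-type weights $h_i=(1+\lambda i^{2\delta})^{-1}$, with $\lambda>0$ and $\delta$ in a compact subinterval of $(1/4,\infty)$. On a block $\{i_1,\dots,i_2\}$ of size $K$ we have $\zeta^+_W\asymp\min(K,i_1)$ and $\zeta_W^-\asymp K$, with constants depending on the subinterval. By Theorem 4.1, the regret is bounded independently of $p$.

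Some limitations should be noted. Theorem 3.1 concerns a residual set of amplitudes, and does not exclude consistency at Lebesgue-almost every amplitude. The upper bounds require Gaussian errors of known variance. The estimators attaining them are not themselves tapers, and we make no claim that they can be computed efficiently.
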